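# Deterministic Two-Level Planning by Quotas Takes About $m^{5/3}$ Rounds

Claude

*Autonomous unpublished manuscript*

A centre must divide $m$ resources among $n$ sectors whose yields are concave Lipschitz functions unknown to it. In each round it sends every sector one trial quota and receives the yield and the shadow prices at that quota. Trial quotas need not add up to the available amounts, and the centre's own computing is not counted.

It is shown that a deterministic procedure finds an allocation within $\varepsilon$ of the optimum in $O(m^{5/3}\log^{10}(mn/\varepsilon))$ rounds. It is also shown that, for $n=m^{10}$ and $\varepsilon=m^{-13}$, every deterministic procedure needs $\Omega(m^{5/3}/\log^3m)$ rounds in the worst case, even if every sector is a linear program. The exponent $5/3$ is therefore exact for deterministic procedures. Planning by prices has exponent 1.

The first part of the paper gives the procedure. The second constructs the economies that rule out a smaller exponent.

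## INTRODUCTION

Kornai and Lipták [11] proposed a method of planning in which quotas travel down from the centre and shadow prices travel up from the sectors. This reverses the exchange in the method of Dantzig and Wolfe [6]. They proved convergence by means of fictitious play, and named faster convergence as the main aim of further mathematical work.

Fictitious play is now known to converge at arbitrarily slow polynomial rates in some games [1]. But it is only one rule for revising quotas. The underlying question is how many rounds of quotas and reports are needed under the best possible rule.

For planning by prices, the answer at high accuracy is classical. If each sector reports its most profitable quota and its yield at announced prices, the centre-of-gravity method [12] needs $O(m\log(mn/\varepsilon))$ rounds. Grigoriadis and Khachiyan [9] studied the corresponding question at fixed relative accuracy.

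For planning by quotas, the known methods leave a wide gap. Logarithmic factors are omitted in this paragraph. Cutting planes applied to the central problem take $nm$ rounds. Dong, Jiang, Lee, Padmanabhan and Ye [7] need only $nm$ individual reports, but request them in sequence. The dependence on $n$ can be removed by imitating each price round with $m$ quota rounds, which gives $m^2$. From below, the theory of Nemirovski and Yudin [16] gives $m$. The lower bounds for parallel and distributed optimization in [2, 5, 15] do not exceed the dimension.

This paper closes the gap for deterministic procedures, when the number of sectors and the reciprocal of the error are polynomial in $m$. Neither of the two natural exponents is correct. The answer is $5/3$.

Several ingredients come from earlier work. Charging unsuccessful trials to the entropy of a balanced distribution follows [7], which uses the entropic barrier [4]. Imbalances are averaged by Blackwell's rule [3]. The change of norm follows the rescaling methods of linear programming [8, 10]. The functional in Lemma 2 modifies Lewis's variational problem [13], and signs are chosen by conditional expectations [17]. The lower bound uses the resisting oracles and hidden chains of [15, 16], with a device related to the wall function of [5].

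Section 1.1 states the general result and reduces it to a balancing problem, which Sections 1.2–1.4 solve. Sections 2.1 and 2.2 prove the lower bound, and Section 2.3 interprets it.

## 1. THE GENERAL MODEL: A PROCEDURE FOR ARBITRARY SECTORS

### 1.1. *The planning task and its reduction to a balancing problem*

There are $n\ge2$ sectors and one unit of each of $m$ resources. Sector $i$ obtains the yield $\varphi_i(u)$ from a quota $u\in[0,1]^m$. The function $\varphi_i$ is concave and 1-Lipschitz in the Euclidean norm $|\cdot|$. A *central program* is a list of quotas with $\sum_i u_i=\mathbf 1$. Let $\Phi$ be the greatest total yield of a central program.

In a *round*, the centre sends each sector one trial quota $u_i\in[0,1]^m$. The sector reports $\varphi_i(u_i)$ and a vector of shadow prices, that is, a supergradient of $\varphi_i$ at $u_i$ of norm at most 1. A *deterministic procedure* chooses its trial quotas and its final central program as arbitrary functions of the earlier reports. It has *accuracy* $\varepsilon$ if the final yield is at least $\Phi-\varepsilon$ for all yield functions and all valid reports.

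**THEOREM 1:** *For $0<\varepsilon\le1/2$ there is a deterministic procedure of accuracy $\varepsilon$ that uses $O(m^{5/3}\log^{10}(mn/\varepsilon))$ rounds.*

Put $D=m+1$, $d=m+2$ and $\Lambda=C_0\ln(mn/\varepsilon)$. The absolute constant $C_0$ is large and is fixed last. The constants in $O(\cdot)$, and the positive constants $c$, do not depend on it.

A *test* of a point against a convex body has one of two outcomes. It either certifies that the point belongs to the body, or returns a *cut*: an affine function that is positive at the point and nonpositive on the body.

**THEOREM 2:** *Let $\mathscr K_1,\dots,\mathscr K_n\subset\mathbb R^D$ be convex bodies of diameter at most $e^\Lambda$, with one point of each known. Let $b$ be given. Suppose that $b=\sum_i u_i^*$, where the unknown $u_i^*$ is the centre of a ball of radius $e^{-\Lambda}$ in $\mathscr K_i$. Then $O(m^{5/3}\Lambda^9)$ rounds, with one test per body in each round, suffice to find deterministically points $y_i\in\mathscr K_i$ with $|b-\sum_i y_i|\le e^{-\Lambda}$.*

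PROOF OF THEOREM 1 FROM THEOREM 2: After one round we may subtract constants so that $\varphi_i(\mathbf 1/n)=0$. Then $0\le\Phi\le n\sqrt m$. Put

$$\mathscr K_i=\{(u,t):u\in[0,1]^m,\ -3\sqrt m\le t\le\varphi_i(u)\},\qquad b=(\mathbf 1,V).$$

One report supplies one test.

Suppose $0\le V\le\Phi-\varepsilon/4$. Mix an optimal program with the equal division, giving the latter the weight $\alpha=\varepsilon/(8n\sqrt m)$. The total yield falls by at most $\varepsilon/8$. Now lower the $n$ yields by a common amount until their sum is $V$. This amount lies between $\varepsilon/(8n)$ and $\sqrt m$. The resulting points have sum $b$ and are centres of balls of radius $\alpha/n\ge e^{-\Lambda}$ in the bodies. Thus Theorem 2 applies.

Given its output, rescale the quotas of each resource so that they add up to one. This moves the quotas by at most $\sqrt m\,e^{-\Lambda}$ in total, and gives a central program of yield at least $V-\varepsilon/2$.

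For an arbitrary $V$, run the same method. Declare failure if it cannot continue, exceeds its allowance of rounds, or ends without the required points. Failure implies $V>\Phi-\varepsilon/4$. Bisection of $[0,n\sqrt m]$ down to length $\varepsilon/4$ now gives accuracy $\varepsilon$ in $O(\Lambda)$ runs. The equal division serves for $V=0$. ∎

### 1.2. *Two measures of the centre's uncertainty*

The centre will describe each sector by distributions on a unit ball. We need concave functionals of these distributions that register the effect of a cut. For a functional $F$, write

$$\Delta F(\mu,\mu')=F\big(\tfrac12(\mu+\mu')\big)-\tfrac12F(\mu)-\tfrac12F(\mu').$$

Measures need not have mass one. The *mean* of a measure is that of its normalization.

The first functional is the entropy $H(\pi)=-\int\pi\ln\pi$ of a density on the unit ball of $\mathbb R^D$. We use Grünbaum's inequality in its log-concave form: a half-space containing the mean of a log-concave density carries at least the fraction $1/e$ of its mass [14].

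**LEMMA 1:** *Let $\pi,\pi'$ have finite entropy and masses $w,w'$. Then $\Delta H(\pi,\pi')\ge w/50$ in each of these cases:*

*(a) $w'\le w/2$;*

*(b) $\pi$ is log-concave, and $\pi'$ vanishes on a half-space containing the mean of $\pi$.*

PROOF: Apply $a\ln(a/z)-a+z\ge(\sqrt a-\sqrt z)^2$ to $a=\pi$ and $a=\pi'$, with $z=(\pi+\pi')/2$. This gives $\Delta H\ge\frac14\int(\sqrt\pi-\sqrt{\pi'})^2$. The integral is at least $(\sqrt w-\sqrt{w'})^2$ in case (a), and at least $w/e$ in case (b). ∎

The second functional must register cuts away from the mean, for distributions that are not log-concave.

Put $\xi=\exp(-C_1\Lambda^2)$, with an absolute constant $C_1\ge1$ specified in Section 1.3. Let $\mathscr G$ consist of the points of the lattice $(\xi/2D)\mathbb Z^D$ in the unit ball. Then $|\mathscr G|\ge1000d$ and $\ln|\mathscr G|=O(d\Lambda^2)$.

Write $\hat v=(1,v)\in\mathbb R^d$. Let $\nu$ be a measure of mass $w$ on $\mathscr G$, and let $A$ be a $d\times d$ matrix with positive determinant. Denote by $A\nu$ the measure on the unit sphere that puts mass $\nu(v)|A\hat v|$ at $A\hat v/|A\hat v|$. For such a measure $\mu$, with mass $|\mu|$ and normalization $\bar\mu$, define

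$$J(\mu)=|\mu|\Big(1+\frac{h(\bar\mu)}{\ln|\mathscr G|}-\sigma^2\,\mathrm{KL}(\bar\mu*\gamma\,\|\,\gamma)\Big).\tag{1.1}$$

Here $h$ is Shannon entropy, KL is relative entropy, $\sigma=d^{-1/3}/\Lambda$, and $\gamma=N(0,\sigma^2I)$.

By convexity, the relative entropy in (1.1) is at most $1/(2\sigma^2)$. Hence $|\mu|/2\le J(\mu)\le2|\mu|$. The functional $J$ is concave and homogeneous of degree one. So, therefore, is

$$G(\nu)=\inf_A F(\nu,A),\qquad F(\nu,A)=J(A\nu)-\frac wd\ln\det A.\tag{1.2}$$

The unit ball has volume below 6, and we may take $A=I$ in (1.2). Consequently

$$H(\pi)\le w\ln(6/w),\qquad G(\nu)\le3w.\tag{1.3}$$

In the other direction, take any ball of radius $\xi$ inside the unit ball and any $w\le2$. This ball carries a density $\pi$ and a grid measure $\nu$, both of mass $w$ and with mean at its centre, for which

$$H(\pi)/d+G(\nu)\ge-O(\Lambda^2)\,w.\tag{1.4}$$

Indeed, take $\pi$ uniform. To obtain $\nu$, round the centre to the lattice at random without bias, and then move each coordinate independently by plus or minus one lattice step. The second moment matrix of $\hat v$ is then at least $e^{-O(\Lambda^2)}I$. Hence

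$$\int|A\hat v|\,d\nu\ge\frac{\int|A\hat v|^2d\nu}{\sqrt2\,\|A\|}\ge we^{-O(\Lambda^2)}\|A\|.$$

Together with $\det A\le\|A\|^d$, this gives (1.4).

**LEMMA 2:** *Let $\nu,\nu'$ have finite $G$ and masses $w>0$ and $w'\ge w/2$. Suppose that an affine function $\ell$ is nonpositive on the support of $\nu'$, and positive at the mean of $(1+g/3)\nu$ for some function $g$ with $|g|\le1$. Then*

$$\Delta G(\nu,\nu')\ge c\,w\,d^{-5/3}\Lambda^{-2}.$$

PROOF: Fix $A$ and put $\mu=A\nu$, $\mu'=A\nu'$. The quantity $F(\nu+\nu',A)-G(\nu)-G(\nu')$ is the sum of three nonnegative terms:

$$F(\nu,A)-G(\nu),\qquad F(\nu',A)-G(\nu'),\qquad J(\mu+\mu')-J(\mu)-J(\mu').$$

By homogeneity it suffices to show, for every $A$, that one of them has the stated size.

(1) Replacing $A$ by its best positive multiple lowers $F(\nu,A)$ by $w(x-1-\ln x)$, where $x=J(\mu)/w$. This exceeds $w/10$ unless $1/2\le x\le2$. The same holds for $\nu'$. We may therefore assume that

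$$|\mu|\le4w,\qquad|\mu'|\ge w/8.$$

(2) Write $\ell(v)$ as a positive multiple of $\langle l,A\hat v\rangle$, with $|l|=1$. Put $s(e)=\langle l,e\rangle$ and $B=\int|s|\,d\mu$. We show that we may assume $B\ge w/(20d)$.

For $0\le t\le1$ let $A_t=(I+tll^T)A$ and $\mu_t=A_t\nu$, so that $|\mu_t|\le8w$. An atom of $\mu$ at $e$ moves to a point $e_t$ with mass $n_t$, where

$$n_te_t=\mu(e)\big(e+ts(e)l\big).$$

Both $|\dot n_t|$ and $n_t|\dot e_t|$ are at most $\mu(e)|s(e)|$, which is at most $n_t$. We bound the derivatives of the three terms of $J(\mu_t)$ in absolute value.

The mass term contributes at most $B$.

The entropy term has derivative $-\sum\dot n_t\ln(n_t/|\mu_t|)/\ln|\mathscr G|$. Atoms of relative mass at least $|\mathscr G|^{-2}$ contribute at most $2B$. The remaining atoms contribute at most $2|\mu_t|/|\mathscr G|$.

For the last term, put

$$\psi(x)=\sigma^2\ln\frac{\bar\mu_t*\gamma}{\gamma}(x)=\sigma^2\ln\int\exp\frac{\langle x,e\rangle-1/2}{\sigma^2}\,d\bar\mu_t(e).$$

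This function is 1-Lipschitz. For $X\sim\gamma$, two applications of Jensen's inequality give $-1/2\le E\psi(X)\le0$. Up to sign, the derivative of the last term is

$$\sum\big[\dot n_t\,E\psi(e_t+X)+n_t\,E\langle\nabla\psi(e_t+X),\dot e_t\rangle\big],$$

which is at most $5B/2$ in absolute value.

Thus $J(\mu_1)-J(\mu)\le6B+16w/|\mathscr G|$, while the determinant doubles. If $B<w/(20d)$, then $F(\nu,A)-F(\nu,A_1)\ge w/(4d)$, and we are done.

(3) The hypothesis on $\ell$ gives $\frac43\int s_+d\mu\ge\frac23\int s_-d\mu$. Hence $\int s_+d\mu\ge B/3\ge w/(60d)$. Splitting this integral at $s=d^{-1/3}$ shows that

$$\mu(s>0)\ge\frac{w\,d^{-2/3}}{120}\qquad\text{or}\qquad\mu(s\ge d^{-1/3})\ge\frac w{120d}.\tag{1.5}$$

On the other hand, $\mu'(s>0)=0$.

For two measures put

$$I(\mu,\mu')=|\mu|\,\mathrm{KL}(\bar\mu\,\|\,\overline{\mu+\mu'})+|\mu'|\,\mathrm{KL}(\bar\mu'\,\|\,\overline{\mu+\mu'}).$$

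Then

$$J(\mu+\mu')-J(\mu)-J(\mu')=\frac{I(\mu,\mu')}{\ln|\mathscr G|}+\sigma^2I(\mu*\gamma,\mu'*\gamma).\tag{1.6}$$

Relative entropy dominates squared Hellinger distance, and $|\mu'|\ge|\mu|/32$. For any event $\mathscr E$, therefore,

$$I(\mu,\mu')\ge\frac{|\mu|}{64}\Big(\sqrt{\bar\mu(\mathscr E)}-\sqrt{\bar\mu'(\mathscr E)}\Big)^2.$$

The same inequality holds for the smoothed measures.

In the first case of (1.5), take $\mathscr E=\{s>0\}$. The first term of (1.6) is then at least $cwd^{-5/3}\Lambda^{-2}$.

In the second case, take $\mathscr E=\{s\ge d^{-1/3}\}$. Its probability is at least $1/(960d)$ under $\bar\mu*\gamma$, and at most $e^{-\Lambda^2/2}$ under $\bar\mu'*\gamma$. Its mass under $\mu*\gamma$ is at least $w/(240d)$. The second term of (1.6) is then at least $c\sigma^2w/d$, as required. ∎

### 1.3. *The course of one phase*

We now work under the hypotheses of Theorem 2. Let $\mathscr V_i$ be the convex hull of the given point of $\mathscr K_i$ and of all its points certified during the entire run. Call a price vector $p$ an *obstruction* if

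$$\Big\langle p,\sum_i y_i\Big\rangle\le\langle p,b\rangle\qquad\text{for all }y_i\in\mathscr V_i.$$

Put $\beta=1/(m\Lambda^3)$. Between phases the centre holds points $x_i\in\mathscr V_i$ and a Euclidean norm $\|\cdot\|$ such that

$$\sum_i\|u_i^*-x_i\|\le1,\qquad\Big\|b-\sum_i x_i\Big\|\le\beta.\tag{1.7}$$

Initially it takes the given points and the norm $\beta e^{-\Lambda}|\cdot|/n$.

**LEMMA 3:** *In each of the first $O(\Lambda)$ phases, $O(m^{5/3}\Lambda^8)$ rounds suffice to obtain new points and a new norm satisfying (1.7). The new norm is within a factor $e^{O(\Lambda)}$ of the old one, and the dual norm of every obstruction falls by a factor of at least $\sqrt2$.*

Theorem 2 follows from this lemma. If $b\notin\sum_i\mathscr V_i$ at the end, let $p$ be the unit vector pointing towards $b$ from the nearest point of that set. It is an obstruction. After $k$ phases the distance from $b$ to the set is therefore at most

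$$\Big\langle p,b-\sum_i x_i\Big\rangle\le2^{-k/2}ne^\Lambda.$$

This is at most $e^{-\Lambda}$ for some $k=O(\Lambda)$.

We describe a phase here and prove the lemma in Section 1.4. Choose coordinates in which the current norm is the standard one, and put

$$K=\lceil(12/\beta)^{2/3}\rceil,\qquad T=K\lceil1/\beta\rceil,\qquad\tau=m^{-1/3},\qquad Z=20\Lambda\beta T.$$

**Cells.** The centre does not know how far each $u_i^*$ lies from $x_i$. It therefore represents sector $i$ by one *cell* for each radius $2,1,\frac12,\dots$, ending with the first radius that is at most $1/n$. For a cell $j$ of sector $i$, with radius $\rho_j$, put

$$\mathscr C_j=\{v:|v|\le1,\ x_i+\rho_jv\in\mathscr K_i\}.$$

One test in every cell costs $O(\Lambda)$ rounds.

Call the cell of sector $i$ with the smallest radius $\rho_j\ge2|u_i^*-x_i|$ *true*, and put $v_j^*=(u_i^*-x_i)/\rho_j$. The radii of the true cells add up to at most 5. The current norm is within a factor $e^{O(\Lambda^2)}$ of the original one. The constant here does not depend on $C_1$, as part (4) below shows. We may thus fix $C_1$ so that each true cell contains the ball of radius $\xi$ about $v_j^*$.

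For every cell the centre keeps a convex set $\mathscr O_j$, initially the unit ball. These sets will only shrink. In a true cell, $\mathscr O_j$ will always contain the small ball just described.

**Drafts.** A *draft* assigns to each cell a density $\pi_j$ on $\mathscr O_j$ and a measure $\nu_j$ on $\mathscr O_j\cap\mathscr G$. The two must have the same mass $w_j$ and the same mean $z_j$. Further,

$$\sum_j w_jz_j=\frac34\Big(b-\sum_i x_i\Big),\qquad\sum_j w_j\le5,\qquad\sum_{j\text{ in sector }i}\frac{w_j}{\rho_j}\le\frac34\quad\text{for each }i.\tag{1.8}$$

These conditions are linear in the measures, so the drafts form a convex set. Cells of mass zero are ignored.

Put $S_j=\int vv^Td\nu_j$ and $S=\sum_jS_j$. The centre also keeps a matrix $Q$, initially $I$, which will only increase. The *score* of a draft is the concave function

$$\Psi=\operatorname{tr}(Q^{-1}S)+\Lambda^{-3}\sum_j\big(H(\pi_j)/d+G(\nu_j)\big).\tag{1.9}$$

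**Periods.** A phase consists of $K$ periods. Each period will produce an average imbalance. At the start of a period, let $\bar p$ be the unit vector along the sum of the average imbalances of the earlier periods. If this sum is zero, take any unit vector.

In every cell the centre first maximizes $\langle\bar p,v\rangle$ by the centre-of-gravity method. It starts with the incumbent $q_j=0$. It repeatedly tests the centroid of the part of the unit ball that satisfies the cuts found and improves on $q_j$. A certified centroid becomes the new incumbent.

After $O(m\Lambda^2)$ tests the remaining volume is less than half that of a ball of radius $\xi$. In a true cell it follows that $\langle\bar p,v_j^*\rangle\le\langle\bar p,q_j\rangle$. The centre then adds to $\mathscr O_j$ the constraint

$$\langle\bar p,v\rangle\le\langle\bar p,q_j\rangle+\xi.\tag{1.10}$$

The following four steps are now repeated until $\lceil1/\beta\rceil$ drafts have been accepted in the period.

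*Step I (Drafting).* Choose a draft whose score is within $e^{-\Lambda^2}$ of the supremum. Take each $\pi_j$ to have maximal entropy for its mass and mean. It is then proportional to the exponential of a linear function on $\mathscr O_j$, and so is log-concave.

*Step II (Choice of variants).* For a function $g$ with $|g|\le1$, put

$$a_j(g)=\int g(v)\,v\,d\nu_j.$$

Let $S_j^-$ be the part of $S_j$ belonging to eigenvalues at most $\tau$. There are at most $5/\tau$ other eigenvalues. If there are any, choose from an orthonormal eigenbasis for them the pair $(\lambda,e)$ with the largest $\lambda e^TQ^{-1}e$. Select the function $g(v)=\langle e,v\rangle$, and put

$$U_j=S_j^-+(5/\tau)\lambda ee^T.$$

If there are none, put $U_j=S_j^-$. In both cases

$$\operatorname{tr}(Q^{-1}U_j)\ge\operatorname{tr}(Q^{-1}S_j),\qquad\operatorname{tr}U_j\le6w_j/\tau.\tag{1.11}$$

Select also $\lceil\Lambda^2\rceil$ functions $g_\theta$. Here $\theta\in\{-1,1\}^D$, and $g_\theta(v)$ is $\langle\theta,v\rangle/\Lambda$ truncated to $[-1,1]$. The cell is said to *miss* a unit vector $p$ if none of these functions satisfies

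$$p^TS_j^-p\le2\Lambda|\langle p,a_j(g_\theta)\rangle|+2\beta w_j.\tag{1.12}$$

Let $Y(p)$ be the sum of $p^TS_j^-p$ over all misses so far in the phase. Fix a $\beta$-net $\mathscr N$ of the unit sphere, of size $e^{O(m\Lambda)}$. Choose the sign vectors, cell after cell, so as to minimize $\sum_{p\in\mathscr N}e^{Y(p)/\tau}$.

*Step III (Reports).* In each cell test $z_j$, and test the means of $(1\pm g/3)\nu_j$ for all selected $g$. Add every cut obtained to $\mathscr O_j$. Call the cell *short* if $z_j$ was cut, and *sound* if nothing was cut.

*Step IV (Acceptance).* Accept the draft if the short cells have total mass at most $1/K$ and the cells that are not sound have total mass at most $1/1000$. In that case record the *imbalance* $r$ and increase $Q$:

$$r=\sum_{j\text{ short}}w_j(z_j-q_j),\qquad Q\leftarrow Q+\frac1Z\sum_{j\text{ sound}}U_j.\tag{1.13}$$

For an accepted draft, put $\tilde z_j=q_j$ in short cells and $\tilde z_j=z_j$ in the others. At the end of the phase, the new $x_i$ is the average of

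$$x_i+\sum_{j\text{ in sector }i}w_j\tilde z_j$$

over the $T$ accepted drafts. It belongs to $\mathscr V_i$ by (1.8). The new norm is $2|u|_Q$, where $|u|_Q=(u^TQ^{-1}u)^{1/2}$ and $Q$ has its final value.

### 1.4. *The outcome of one phase*

PROOF OF LEMMA 3:

(1) *Few drafts are rejected.* Give each true cell the mass $3\rho_j/4$ and the measures from (1.4) centred at $v_j^*$. Give the other cells mass zero. This *true draft* is available throughout the phase.

The second term of (1.9) is at least $-O(1/\Lambda)$ for the true draft. By (1.3), it is at most $O(1/\Lambda)$ for every draft. The supremum $\Psi^*$ of the score thus stays between $-1$ and $6$. It never increases.

Suppose a draft is rejected. Compare it with any draft of finite score that survives the new cuts. By Lemma 1, a short cell gives $\Delta H/d\ge w_j/(50d)$. Any cell that is not sound gives

$$\Delta H/d+\Delta G\ge cw_jd^{-5/3}\Lambda^{-2}.$$

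This follows from Lemma 1 if its mass has at least halved, and from Lemma 2 otherwise.

Since $K=O(m^{2/3}\Lambda^2)$, either ground for rejection gives $\Delta\Psi\ge cm^{-5/3}\Lambda^{-5}$. The midpoint of the two drafts was available before the cuts. So the surviving draft has score at most $\Psi^*+e^{-\Lambda^2}-2\Delta\Psi$.

Hence $O(m^{5/3}\Lambda^5)$ drafts are rejected. The number $T$ of accepted drafts obeys the same bound. Each draft costs $O(\Lambda^3)$ rounds, and the maximizations cost $O(Km\Lambda^3)$ in all. This proves the bound on the number of rounds.

(2) *The imbalances nearly cancel.* Each recorded imbalance satisfies $|r|\le2/K$. By (1.10) it also satisfies $\langle\bar p,r\rangle\le5\xi$. Let $R_s$ be the sum of the average imbalances of the first $s$ periods. Then $|R_s|\le2$, and

$$|R_s|^2\le|R_{s-1}|^2+20\xi+4/K^2\le|R_{s-1}|^2+9/K^2.$$

The average $\bar r$ of all $T$ imbalances therefore satisfies

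$$|\bar r|\le3K^{-3/2}\le\beta/4.\tag{1.14}$$

The new value of $b-\sum_i x_i$ is one quarter of the old value plus $\bar r$. Its length is at most $\beta/2$. Since $Q\succeq I$, the second condition of (1.7) holds in the new norm.

(3) *Obstructions become shorter.* For an accepted draft define

$$\omega(p)=\sum_{j\text{ sound}}\ \max_{g\text{ selected}}|\langle p,a_j(g)\rangle|.$$

In each sound cell we may use any one of its certified variants, with either sign. This increases the mass of the cell by a factor of at most $4/3$. By (1.8), the set $\sum_i\mathscr V_i$ therefore contains every point

$$b-\frac14\Big(b-\sum_i x_i\Big)-r+\frac13\sum_{j\text{ sound}}\pm a_j(g_j).$$

Let $p$ be an obstruction with $|p|=1$. It follows that $\omega(p)\le3\langle p,r\rangle+3\beta/4$. With (1.14) this gives

$$\omega(p)\le7/K\ \text{ for each accepted draft},\qquad\sum_{\text{accepted}}\omega(p)\le2\beta T.\tag{1.15}$$

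We now bound $p^TU_jp$ in the sound cells. The eigenvector variant has $a_j(g)=\lambda e$, with $\lambda>\tau$. By (1.15) and $K\tau^2\ge1$,

$$\frac5\tau\lambda\langle p,e\rangle^2\le\frac5{\tau^2}\langle p,a_j(g)\rangle^2\le35\,|\langle p,a_j(g)\rangle|.$$

These terms add up to at most $70\beta T$ over the phase.

For the terms $S_j^-$, fix a unit vector $p_0$ and let $\theta$ be uniformly random. The Paley–Zygmund inequality gives

$$|\langle p_0,S_j\theta\rangle|\ge\tfrac12|S_jp_0|\ge\tfrac12p_0^TS_j^-p_0$$

with probability at least $3/16$. By Hoeffding's inequality, the truncation error $|\Lambda a_j(g_\theta)-S_j\theta|$ has expectation at most $2w_je^{-\Lambda^2/2}\le\beta w_j/100$. Thus (1.12) holds for $p_0$ with probability at least $1/6$. With independent sign vectors, a miss has probability at most $(5/6)^{\Lambda^2}$.

A miss adds at most $\tau$ to $Y(p_0)$. Each choice in Step II therefore multiplies $\sum_{\mathscr N}e^{Y/\tau}$ by at most $1+2(5/6)^{\Lambda^2}$. By part (1) there are only $e^{O(\Lambda)}$ choices. Consequently, on the whole net,

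$$Y\le\tau\ln(2|\mathscr N|)\le K\le\beta T.$$

Apply (1.12) at a net point within $\beta$ of $p$. Passing between the two points changes $\omega$ by at most $5\beta$ per draft, and $\sum_jp^TS_j^-p$ by at most $10\beta$. Altogether,

$$\sum_{\text{accepted}}\ \sum_{j\text{ sound}}p^TU_jp\le(14\Lambda+91)\beta T\le Z.$$

So $p^TQp\le2$ at the end of the phase. The new dual norm of $p$ is $\frac12(p^TQp)^{1/2}\le1/\sqrt2$.

(4) *The unknown solution remains close.* By (1.11), the final matrix satisfies

$$I\preceq Q\preceq\big(1+30T/(\tau Z)\big)I\preceq e^{O(\Lambda)}I.$$

This bounds the change of norm, and gives $\ln\det Q=O(m\Lambda)$.

For an accepted draft let $t=\sum_{j\text{ sound}}\operatorname{tr}(Q^{-1}S_j)$, computed before the update. Then $t\le5\le Z$. By (1.11), the update raises $\ln\det Q$ by at least $\ln(1+t/Z)\ge t/(2Z)$. The average of $t$ is thus $O(m\Lambda Z/T)=O(1/\Lambda)$.

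The other cells contribute at most $1/1000$. Hence $\operatorname{tr}(Q^{-1}S)$ averages at most $1/500$ over the accepted drafts.

Each accepted draft scores at least as well as the true draft, up to $e^{-\Lambda^2}$. By the bounds in part (1), and because $Q$ increases, the matrix $S^*$ of the true draft satisfies $\operatorname{tr}(Q^{-1}S^*)\le1/400$ for the final $Q$. The Cauchy–Schwarz inequality gives, for the old points $x_i$,

$$\sum_i|u_i^*-x_i|_Q=\sum_{j\text{ true}}\rho_j|v_j^*|_Q\le\Big(5\cdot\frac43\cdot\frac1{400}\Big)^{1/2}<\frac14.$$

In the same way, the points $x_i$ move in $|\cdot|_Q$ by a total of at most $(5/500)^{1/2}+1/K<1/4$. The first condition of (1.7) therefore holds in the new norm. ∎

This completes the proofs of Theorems 1 and 2.

## 2. A CONCRETE MODEL: A HIDDEN CHAIN OF SUPPLIERS

### 2.1. *Construction of the economy*

**THEOREM 3:** *There is a constant $c>0$ with the following property for all sufficiently large $m$. With $n=m^{10}$ sectors, every deterministic procedure of accuracy $m^{-13}$ needs at least $c\,m^{5/3}/\ln^3m$ rounds in the worst case. This holds even if all yields are nondecreasing and piecewise linear.*

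Such a yield is the optimum of a linear program with the quota on its right-hand side. The theorem therefore covers linear sector problems of the kind considered in [11].

The symbols in this part are independent of those in Part 1. Put

$$h=\lfloor m/3\rfloor,\qquad\lambda=\ln h,\qquad L=\lfloor h/4\rfloor,\qquad k=\lfloor h^{2/3}/\lambda^3\rfloor,$$

$$\eta=\lambda/\sqrt h,\qquad\theta=\lambda\eta,\qquad\kappa=2\theta\sqrt k,\qquad\delta=\kappa\eta.$$

The quantities $\theta$, $\kappa$ and $k\delta$ all tend to zero.

We first work with convex costs $c_0,\dots,c_{n-1}$ of unrestricted vectors $u=(u^1,u^2,u^3)\in(\mathbb R^h)^3$. The task is to minimize $\sum_i c_i(u_i)$ subject to $\sum_i u_i=0$.

Fix a deterministic procedure that uses fewer than $kL$ rounds. Extend it to exactly $kL$ rounds by submitting its final program as a trial. The costs will be built during this run, with the help of random choices.

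Draw the following three collections independently:

- a uniformly random orthonormal sequence $v_0,\dots,v_k$ in $\mathbb R^h$;
- independent uniform unit vectors $e_1,\dots,e_{n-1}$ in $\mathbb R^h$, called *labels*;
- independent uniform indices $i_1,\dots,i_{k+1}$ in $\{1,\dots,n-1\}$, called the *chain*.

Sector 0 has the cost

$$c_0(u)=2\sqrt h\,\big|(u^1+v_0,\ u^2+e_{i_1})\big|.$$

Every other sector keeps a *list* of pairs (point, value), initially containing only $(0,0)$. It also keeps a collection of affine *pieces*.

Let $q$ be a trial point and $\mathscr S$ a compact convex set of slopes. To *add a piece from $\mathscr S$* is to add an affine function with slope in $\mathscr S$ that lies on or below every listed pair and is as large as possible at $q$. By the minimax theorem, its value at $q$ is

$$y+\max_{g\in\mathscr S}\langle g,q-x\rangle\tag{2.1}$$

for some $(x,y)$ in the convex hull of the list. Fix such a pair, and call $q-x$ the *direction* of the piece. These choices are made by fixed measurable rules.

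The run has $k$ stages of $L$ rounds each. Put $V_j=v_0+\dots+v_{j-1}$ and

$$\mathscr W_j=\{V_j+w:\ |w|\le\kappa,\ w\perp v_0,\dots,v_{j-1}\},$$

$$\mathscr E_i=\{g:|g|\le\kappa,\ \langle g,e_i\rangle\le\delta\},\qquad\mathscr E_i'=\{g:|g|\le\kappa,\ \langle g,e_i\rangle\le\delta-\theta\}.$$

In round $l$ of stage $j$, the sectors $i\ge1$ add pieces by three rules.

(A) Every sector $i\ne i_j$ adds a piece from $\mathscr W_j\times\mathscr E_i\times\{0\}$.

(B) Every sector $i\notin\{i_1,\dots,i_j\}$ also adds a piece from $\mathscr W_j\times\mathscr E_i'\times\{g:|g|\le\lambda\}$.

(C) Sector $i_j$ draws a fresh uniform unit vector $a_{jl}$. This vector is orthogonal to $a_{j1},\dots,a_{j,l-1}$ and to the third blocks of the $l$ trial points the sector has received in this stage. The sector adds a piece from $\mathscr W_j\times\mathscr E_{i_j}\times\{-\sqrt L\,a_{jl}\}$.

Each sector reports the largest value of its pieces at $q$, and the slope of the oldest piece attaining that value. It then enters $q$ and the value in its list.

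At the end of stage $j$, define

$$z_j=L^{-1/2}\sum_{l=1}^La_{jl},\qquad u_j^*=(v_{j-1}-v_j,\ e_{i_j}-e_{i_{j+1}},\ z_j).\tag{2.2}$$

If $j<k$, enter $(u_j^*,4\delta)$ in the list of sector $i_j$. Put also $u_{k+1}^*=(v_k,e_{i_{k+1}},0)$.

Finally, let $c_i$ be the maximum of all the pieces of sector $i$. Later pieces lie below earlier reports, so every report is a correct value and subgradient of $c_i$. All slopes have norm at most $2\sqrt h$.

### 2.2. *The failure of a short procedure*

PROOF OF THEOREM 3:

(1) *Choice of a good outcome.* If $a$ is a uniform unit vector in a subspace of dimension at least $h/2$, then $E\,e^{t\langle a,w\rangle}\le e^{t^2|w|^2/h}$. Hence

$$\Pr\big(|\langle a,w\rangle|>\eta|w|\big)\le2e^{-\lambda^2/4}.\tag{2.3}$$

Multiplying conditional moment bounds gives the same estimate for $z_j$, whenever $w$ is determined before stage $j$. The right side of (2.3) is smaller than any inverse power of $m$. Thus polynomially many such estimates hold together with probability tending to one.

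Put $p=-\theta\sum_{j=1}^{k+1}e_{i_j}$. With probability tending to one, the chain has no repetitions and

$$|p|\le\kappa,\qquad|\langle p,e_i\rangle|\le\delta\ \text{ off the chain},\qquad|\langle p,e_i\rangle+\theta|\le\delta\ \text{ on the chain}.\tag{2.4}$$

Indeed, by (2.3), adding an independent label to a partial sum of length $s$ raises its squared length by at most $1+2\eta s$. Since $\eta\sqrt k\to0$, the sum of the chain labels has length at most $2\sqrt k$, with or without any one term. Applying (2.3) to each label gives (2.4).

With probability tending to one, the labels have a further property. For every $w$, at most the fraction $h^{-4}$ of them satisfy $|\langle w,e_i\rangle|>\eta|w|$. To see this, take an $\eta/2$-net of the sphere, of size at most $h^h$. At each net point apply Hoeffding's inequality to the number of inner products exceeding $\eta/2$ in absolute value. The failure probability at each point is at most $e^{-h^2/2}$.

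Before the end of stage $j$, the construction uses neither $v_j,\dots,v_k$ nor $i_{j+1}$. The following statements therefore also hold with probability tending to one.

(i) Let $w$ be the first block of a direction in stage $j$, projected orthogonally to $v_0,\dots,v_{j-1}$. Then $\langle V_k-V_j,w\rangle\le\eta\sqrt k\,|w|$.

(ii) Let $V_j+w$ be the first block of a slope in stage $j$. Then $|\langle w,v_s\rangle|\le\delta$ for all $s\ge j$.

(iii) Let $w$ be the third block of a direction or slope from before stage $j$. Then $|\langle w,z_j\rangle|$ and all the $|\langle w,a_{jl}\rangle|$ are at most $\eta|w|$.

(iv) Let $g$ be the second block of a slope used by sector $i_j$ up to the end of stage $j$. Then $|\langle g,e_{i_{j+1}}\rangle|\le\delta$.

Statements (i)–(iii) follow from (2.3). Statement (iv) concerns at most $2k^2L\le h^3$ slopes. Given labels with the property above, each of these fails with probability at most $h^{-4}$. Fix an outcome for which everything in this part holds.

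(2) *The true minimum is small.* Every piece lies below $(0,0)$. A piece with slope $g$ is therefore at most $\langle g,u_j^*\rangle$ at $u_j^*$.

For $j\le k$, consider the pieces added by sector $i_j$ up to the end of stage $j$. Those from rules (A) and (B) date from stages $s<j$, and $V_s$ is orthogonal to $v_{j-1}$ and $v_j$. By (ii)–(iv), the three blocks of $\langle g,u_j^*\rangle$ have these upper bounds:

| Rule | First block | Second block | Third block |
|---|---|---|---|
| (A) | $2\delta$ | $2\delta$ | $0$ |
| (B) | $2\delta$ | $2\delta-\theta$ | $\lambda\eta=\theta$ |
| (C) | $1+\delta$ | $2\delta$ | $-1$ |

Later pieces lie below the listed pair $(u_j^*,4\delta)$. Thus $c_{i_j}(u_j^*)\le4\delta$. The same bound holds for $j=k+1$, where only rules (A) and (B) occur.

Give $u_j^*$ to sector $i_j$ for each $j$, and give zero to the other sectors $i\ge1$. Their costs at zero are nonpositive. The sums in (2.2) telescope, so sector 0 receives $(-v_0,-e_{i_1},-\sum_jz_j)$ at cost zero. Hence

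$$\text{the minimum cost is at most }4\delta(k+1)\le1/4.\tag{2.5}$$

(3) *The procedure's program is expensive.* Put

$$P=(V_k,p,0),\qquad P_{jl}=(V_k,p,-\sqrt L\,a_{jl}).$$

We prove two assertions together, by induction on time:

- Every listed pair $(x,y)$ of every sector satisfies $y\ge\langle P,x\rangle$.
- Every pair listed by sector $i_j$ before round $l$ of stage $j$ satisfies $y\ge\langle P_{jl},x\rangle$.

Both hold for $(0,0)$. For $j<k$, (2.4) gives $\langle P,u_j^*\rangle\le2\delta$, so the additional pairs satisfy the first assertion.

Now consider a trial point $q$. Suppose that a linear function $\langle R,\cdot\rangle$ lies below the existing list, and that a new piece has direction $q-x$ with

$$\langle R,q-x\rangle\le\max_{g\in\mathscr S}\langle g,q-x\rangle.\tag{2.6}$$

Then (2.1) shows that the reported value is at least $\langle R,q\rangle$.

The sets $\mathscr S$ are products, so (2.6) can be checked block by block. In the first block it follows from (i) and $\eta\sqrt k\le\kappa$. In the second it follows from (2.4), since $p\in\mathscr E_i$ for all $i$ and $p\in\mathscr E_i'$ on the chain. There are three cases for the third block.

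Under rule (A), take $R=P$. Both sides are zero.

Under rule (B), for a sector that will later serve as $i_j$, take $R=P_{jl}$. The inequality follows from (iii) and $\eta\sqrt L\le\lambda$.

Under rule (C), take $R=P_{jl}$, which gives equality. By orthogonality,

$$\langle P_{jl},q\rangle=\langle P,q\rangle=\langle P_{jl'},q\rangle\qquad(l'\ge l).$$

Both assertions are thus preserved.

Since $|P|\le2\sqrt h$, sector 0 satisfies

$$c_0(u)\ge\langle P,u\rangle+\langle V_k,v_0\rangle+\langle p,e_{i_1}\rangle\ge\langle P,u\rangle+1-\theta-\delta.$$

The final program was submitted as a trial, and its components add up to zero. Summing the inequalities shows that its cost is at least $1-\theta-\delta\ge3/4$. By (2.5), it misses the minimum by at least $1/2$.

We may now replace $c_0$ by the maximum of its reported supporting affine functions. This preserves all the reports and (2.5), and makes every cost piecewise linear.

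(4) *Return to quotas and yields.* Define

$$\varphi_i(u)=\frac{\langle\mathbf 1,u\rangle}{2\sqrt m}-\frac{c_i\big(nh(u-\mathbf 1/n)\big)}{4mnh},$$

where $c_i$ ignores any coordinates beyond the first $3h$. The second term has slopes of norm at most $1/(2\sqrt m)$. So $\varphi_i$ is concave, nondecreasing and 1-Lipschitz. This fixed change of variables turns any planning procedure into a procedure for the cost problem.

The allocation in part (2) has entries of absolute value at most $h$. It therefore corresponds to a central program. The first term of $\varphi_i$ has the same total for all central programs. The procedure thus loses at least $1/(8mnh)>m^{-13}$.

Since $kL\ge c\,m^{5/3}/\ln^3m$, the theorem follows. ∎

### 2.3. *The economic meaning of the exponent*

(1) In this economy a saving can be made only by a complete chain of suppliers. Each link absorbs one bundle of goods and passes on another. A link also needs a particular mixture of the resources in the third block. Given prices, a sector could choose that mixture itself. Under quotas the centre must find it from the reports, which takes about $m$ rounds. Only afterwards does the next link become visible.

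(2) The length of the chain is limited by the cost of concealment. Prices that support $k$ links have length about $\sqrt k$. A report that conceals both these prices and the useful activity leaves a margin of about $\sqrt k/m$ per link. The margins remain below the total saving as long as $k^{3/2}$ is below $m$.

(3) The same relation governs the procedure of Part 1. About $Km$ rounds reduce the mass of the short cells to $1/K$ and allow $K$ maximizations at chosen prices. Averaging leaves an imbalance of $K^{-3/2}$. The variants allow the norm to be improved once this imbalance is below $1/m$. Both arguments lead to about $m^{2/3}$ stages of $m$ rounds each.

## CONCLUSION

With polynomially many sectors and inverse-polynomial error, the worst-case number of rounds for deterministic planning by quotas is $m^{5/3}$, up to logarithmic factors. Three limits of this result should be stated.

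(1) Theorem 1 uses trial quotas that need not add up to the available resources. If sectors can evaluate arbitrary real quota vectors, each round can be replaced by two balanced ones, with sectors 1 and 2 absorbing the difference in turn. The proof of Theorem 3 covers that variant too. If trial quotas must be both balanced and nonnegative, Theorem 3 still applies, but Theorem 1 is not claimed.

(2) The economy in Theorem 3 depends on the procedure. Whether a randomized procedure can achieve a smaller exponent is left open.

(3) Theorem 1 counts rounds only. Its centre optimizes over distributions on a very large grid, and no claim is made about computing time.
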